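# A Logarithmic Threshold for Sequential Budgeted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential budgeted learning, an agent sees a reward only when it queries for it, and it may query at most $B(t)$ times in its first $t$ rounds. We ask how slowly $B$ can grow when an adaptive adversary chooses the contexts, and we answer with no structural assumption on the model class. The best long-run average regret under an unbounded budget depends only on $c=\liminf_t B(t)/\log t$. It is a continuous convex function $\Psi(c)$, and it satisfies $\Psi(c)\ge\Psi(0)/(4+96c)$. Every problem is therefore of one of three types: sublinear regret is possible under every unbounded budget, or exactly when $B(t)/\log t\to\infty$, or never. The main tool is a black-box reduction that turns a learner with $o(\log t)$ queries into one with finitely many queries and almost the same average regret. It also shows that knowing the future budget has unbounded value in every problem of the second type, and it gives a converse to the Confidence-Budget Matching principle.

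## 1. Introduction

Most guarantees for bandits and reinforcement learning (RL) assume that every reward is observed. When rewards come from users or annotators, they must be requested, and requests are limited. Efroni, Merlis, Saha and Mannor (2021) modeled this by a non-decreasing budget $B(t)$ on the number of reward queries. For stochastic contexts, their greedy reduction turns any polynomially sublinear regret bound into sublinear regret under any unbounded budget. For adversarial contexts they showed that this reduction fails. They replaced it by Confidence-Budget Matching (CBM), which queries when a confidence interval is wide relative to the budget.

The adversarial case is less well understood. CBM needs confidence intervals, which many learnable problems do not have. Its bounds also multiply the budget term by a power of $\log T$, so they do not give sublinear regret when $B(t)=O(\log t)$. One might expect a hierarchy, in which some problems can be learned with $\log\log t$ queries, harder ones need $\sqrt{\log t}$, and so on. This leads to our question:

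<p align="center"><i>Which growth rates of the budget can separate learning from linear regret?</i></p>

We show that $\log t$ is the only one. In any problem, all unbounded budgets that are $o(\log t)$ give the same long-run regret, and all budgets that are $\omega(\log t)$ are as good as unlimited feedback. A budget of $c\log t$ never gives sublinear regret unless every unbounded budget does.

The difficulty is the lower bound, since an arbitrary model class offers no structure from which to build a hard instance. We prove it with an algorithm. The *rehearsal reduction* takes any learner that queries sparingly and produces one that needs only finitely many queries over an infinite horizon.

The reduction has three further consequences. If a problem needs a super-logarithmic budget, then the product of regret and queries must be $\Omega(T)$. In every such problem, knowing the future budget can reduce the regret by an arbitrarily large factor, which addresses a question of Efroni et al. (2021). Finally, when queries are the only source of feedback, any no-regret learner with $O(\log t)$ queries can be made to certify its actions.

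## 2. Preliminaries

We use the general model of Efroni et al. (2021). At round $t$, the agent observes a context $u_t$ and selects a policy $\pi_t\in\Pi(u_t)$. An unknown model $M$ from a known class draws a pair $(Z_t,R_t)$ from a distribution $M(u_t,\pi_t)$. The agent observes the free feedback $Z_t$, chooses $q_t\in\{0,1\}$, and observes the reward feedback $R_t$ only if $q_t=1$. For a known function $f$ with values in $[0,1]$, let

$$r_M(u,\pi)=\mathbb E_M[f(R)\mid u,\pi],\qquad \Delta_M(u,\pi)=\sup_{\pi'\in\Pi(u)}r_M(u,\pi')-r_M(u,\pi).$$

The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_M(u_t,\pi_t)$. In contextual bandits, $Z_t$ is empty. In episodic RL, $u_t$ is the initial state, $Z_t$ is the trajectory and $R_t$ lists its rewards. To avoid measurability issues, contexts, policies and feedback values range over countable sets. The model class is arbitrary.

**Learners and Adversaries.** A history lists the contexts, policies, query decisions and observed feedback so far. A learner $\mathbb A$ draws each decision from a distribution determined by what it has observed, using fresh randomness. A learner with private state has an equivalent of this form, obtained by conditioning on the history (Kuhn, 1953). We can therefore restart $\mathbb A$ from any of its histories. An adversary knows $M$ and $\mathbb A$, and chooses $u_t$ using the history and its own randomness.

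Let $g_{\mathbb A}(t)$ be the supremum of $\mathbb E[\mathrm{Reg}(t)]$ over models and adversaries, and let $\bar g_{\mathbb A}=\limsup_t g_{\mathbb A}(t)/t$. Let $Q_{\mathbb A}(t)$ be the largest number of queries that $\mathbb A$ can make in its first $t$ rounds.

**Budgets.** A budget profile is a non-decreasing sequence $B(t)\ge0$. We define

$$\rho(B)=\inf\{\bar g_{\mathbb A}: Q_{\mathbb A}(t)\le B(t)\text{ for all }t\},\qquad c(B)=\liminf_{t\to\infty}\frac{B(t)}{\log t},$$

and call $B$ *sufficient* if $\rho(B)=0$. The learner here may know the whole profile. For $c\in[0,\infty)$, let

$$\Psi(c)=\inf\{\bar g_{\mathbb A}: Q_{\mathbb A}(t)\le c\log t+O(1)\},$$

and let $\Psi(\infty)$ be the infimum over all learners. Thus $\Psi(0)$ is the average regret that can be approached with finitely many queries in total.

**General Notations.** We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown.

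## 3. Sufficient Budgets for General Problems

Our main result reduces every unbounded profile to a single number.

**Theorem 1 (The Budget-Regret Curve).** *In every problem, each unbounded budget profile satisfies*

$$\rho(B)=\Psi(c(B)).$$

*The function $\Psi$ is non-increasing and continuous on $[0,\infty]$, and convex on $[0,\infty)$. For $0<c<\infty$,*

$$\Psi(c)\ \ge\ \frac{1-e^{-1/(24c)}}{4}\,\Psi(0)\ \ge\ \frac{\Psi(0)}{4+96c}.$$

The proof is given in Section 5.1. By the last inequality, $\Psi$ cannot vanish at a finite point unless it vanishes everywhere. This gives the classification.

**Corollary 1 (Trichotomy).** *Every problem has exactly one of the following types.*

- ***Type I:*** *$\Psi(0)=0$. Every unbounded budget is sufficient.*
- ***Type II:*** *$\Psi(0)>0=\Psi(\infty)$. A budget is sufficient if and only if $B(t)/\log t\to\infty$.*
- ***Type III:*** *$\Psi(\infty)>0$. No budget is sufficient.*

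Charging separately for each of the $H$ rewards in an RL episode changes query counts by a factor of at most $H$, so it does not affect the type. The positive statements also hold when the budget is revealed online and chosen adaptively.

**Proposition 2 (Adaptive Budgets).** *Every problem of type I or II has a single learner that sees only the current budget, never exceeds it, and has the following property. For each sufficient unbounded profile $B_0$, its expected regret is $o(T)$, uniformly over models and over adversaries that choose the contexts and a non-decreasing budget $B(t)\ge B_0(t)$.*

Two elementary criteria determine the type of many problems.

**Proposition 3.** *(a) If $\{r_M\}$ is totally bounded in the supremum norm, then $\Psi(0)=0$.*

*(b) Consider a problem with two actions and no free feedback. Suppose that for every $n$ there are contexts $u_1,\dots,u_n$ and models $M_0$ and $M_i^a$, for $i\in[n]$ and $a\in[2]$, with two properties: $M_i^a$ coincides with $M_0$ on $u_1,\dots,u_{i-1}$, and $\Delta_{M_i^a}(u_i,a)=1$. Then $\Psi(0)=1/2$.*

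**Example 1 (Problems and Their Types).**

- **Finite-dimensional problems.** Tabular contextual bandits, bounded linear bandits in $\mathbb R^d$ and tabular RL have type I, by Proposition 3(a).
- **Sparse rewards.** Take infinitely many contexts and two arms, where at most one context-arm pair pays $1$ and the others pay $0$. This problem has type II, with $\Psi(0)=1/2$ and $\Psi(c)\le(1-e^{-1/c})\Psi(0)$. The lower bound of Theorem 1 is therefore tight up to a universal constant.
- **Linear bandits in Hilbert space.** With two arms per round, and with features and parameter in the unit ball, the problem has type II.
- **Binary classification.** Let the reward indicate whether the action equals $y(u)$, for an unknown $y$ in a given class. The problem has type I exactly when the class has finite eluder dimension. It has type III exactly when the Littlestone dimension is infinite.

The two propositions and the examples are proved in Appendix A.

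## 4. The Dilation Reduction: Budgets in Logarithmic Time

We first show why the scale $\log t$ appears. Subsampling stretches a learner over a longer period without additional queries, as in label efficient prediction (Cesa-Bianchi et al., 2005).

Fix a learner $\mathbb A$ and integers $s,T\ge1$. The *$(s,T)$-dilation* of $\mathbb A$ stores a history $h$, initially empty. In each round it acts as $\mathbb A$ would after $h$, and then tosses a coin with heads probability $1/s$. On heads, it carries out the query decision of $\mathbb A$ and appends the round to $h$. On tails, it does not query and leaves $h$ unchanged. Once $h$ has length $T$, it acts arbitrarily and never queries again.

**Lemma 4.** *The dilation makes at most $Q_{\mathbb A}(T)$ queries. Its expected regret at any $t\le sT$ is at most $s\,g_{\mathbb A}(\lceil t/s\rceil)+\sqrt{st}$.*

A learner that performs well up to time $T$ covers an interval of length about $\log T$ on the logarithmic time axis. Dilation translates this interval, so we can tile the axis with copies of it. Alternating between two learners gives convexity.

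**Proposition 5.** *The function $\Psi$ is non-increasing, continuous on $(0,\infty]$ and convex on $(0,\infty)$. For every profile $B$:*

1. *$\rho(B)\ge\Psi(c)$ whenever $c>c(B)$.*
2. *$\rho(B)\le\Psi(c)$ whenever $c<c(B)$, and $\rho(B)\le\Psi(0)$ if $B$ is unbounded.*

See Appendix B for the proofs. These arguments do not control the point $c=0$. A problem that needs about $\sqrt{\log t}$ queries would make $\Psi$ jump there. The next section rules this out.

## 5. The Rehearsal Reduction

We are given a learner $\mathbb A$ that makes $b$ queries over a finite horizon, and we want to use it forever. A *rehearsal* from a history $h$ with limit $L$ runs $\mathbb A$ from $h$ until it asks for a query or $L$ rounds have passed. The rehearsal is *silent* if $\mathbb A$ does not ask.

Algorithm 1 spends the real rounds on rehearsals from $k$ saved histories. Most rehearsals are discarded, and their requests are denied. Occasionally one is *accepted*: its request, if any, is granted, and the saved history is extended.

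---

**Algorithm 1: Rehearsal Reduction**

**Require:** learner $\mathbb A$, integer $G\ge2$, a multiple $k$ of $G$, limits $L_1,\dots,L_m$.

**Initialize:** empty histories $h_1,\dots,h_k$.

For each *stage* $n=1,\dots,m$, set $J\gets[k]$ and perform the following *cycle* $k/G$ times.

1. Set $w\gets1/(2G)$.
2. Draw $i$ uniformly from $J$. Play a rehearsal from $h_i$ with limit $L_n$.
3. Toss a coin with heads probability $w$.
4. On heads, query if $\mathbb A$ asked, append the rehearsal to $h_i$, remove $i$ from $J$, and end the cycle.
5. On tails, discard the rehearsal without querying. Set $w\gets\min\{1,2w\}$ if $\mathbb A$ asked, and $w\gets(1-1/G)w$ otherwise. Return to step 2.

If all stages are completed, act arbitrarily and never query again.

---

**Theorem 2 (Black Box Reduction to a Finite Budget).** *Let $b\ge1$ and $G\ge2$ be integers, let $m=6G^2b$, and let $0=t_0<t_1<\dots<t_m$ be integers. Suppose that $Q_{\mathbb A}(t_m)\le b$. For $\xi>0$, set*

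$$L_n=t_n-t_{n-1},\qquad \mu=\max_{n\in[m]}\frac{g_{\mathbb A}(t_n)}{L_n},\qquad \delta=me^{-2k\xi^2}+e^{-bk/4}.$$

*Then Algorithm 1 makes at most $kb$ queries in total. For every model, adversary and $t\ge1$,*

$$\mathbb E[\mathrm{Reg}(t)]\le\Big(\frac{G+2}{G-1}(\mu+\xi)+\delta\Big)t+6Gbk\,t_m\log_2(8G).$$

*In particular, letting $k\to\infty$ and then $\xi\to0$ gives*

$$\Psi(0)\ \le\ \frac{G+2}{G-1}\,\max_{n\in[m]}\frac{g_{\mathbb A}(t_n)}{t_n-t_{n-1}}.\tag{1}$$

The full proof is in Appendix C.

*Proof sketch.* **Saved histories.** Accepting exactly the rehearsals that ask would condition $\mathbb A$ on events that may be rare, and its guarantee would be lost. Instead, the acceptance probability is fixed before each rehearsal. Each $h_i$ then evolves as in a true interaction with some adversary, so a rehearsal in stage $n$ costs at most $g_{\mathbb A}(t_n)\le\mu L_n$ in expectation. The adversary could still wait for an unlucky history and keep the algorithm there forever. With $k$ histories, the average is good in all stages simultaneously, with high probability.

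**Coin analysis.** Requests raise $w$ and silence lowers it. A long cycle therefore consists mostly of silent rehearsals, which last the full $L_n$ rounds and so cost about $\mu$ per round. The same rule prevents the adversary from reliably ending a cycle on a silent rehearsal.

**Budget analysis.** The $k$ histories can hold only $kb$ queries, while completing all stages would typically produce at least $2kb$. With high probability, some cycle therefore lasts forever. During that cycle, the algorithm has small average regret and makes no queries. ∎

The coin rule is a multiplicative variant of the strategy of Blackwell and Ferguson (1968) for the Big Match.

### 5.1. Lower Bounds for All Problems

Inequality (1) is a lower bound on the regret of every learner. A geometric choice of times completes our main result.

*Proof of Theorem 1.* Let $0<c<\infty$ and $Q_{\mathbb A}(t)\le c\log t+O(1)$. Fix $\eta>\bar g_{\mathbb A}$, and choose $t_1\ge1$ so that $g_{\mathbb A}(t)\le\eta t$ for all $t\ge t_1$. Fix $G\ge2$ and $\theta>1$ with $6G^2c\log\theta<1$. Set $t_n=\lceil\theta t_{n-1}\rceil$ for $n\ge2$. Then

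$$t_n-t_{n-1}\ge(1-1/\theta)\,t_n,\qquad t_n\le\theta^{n-1}\Big(t_1+\frac1{\theta-1}\Big).$$

With $m=6G^2b$, we get $Q_{\mathbb A}(t_m)\le(6G^2c\log\theta)\,b+O(1)$, which is at most $b$ for large $b$. By (1),

$$\Psi(0)\le\frac{G+2}{G-1}\cdot\frac{\eta}{1-1/\theta}.$$

Optimizing over $\mathbb A$, $\eta$ and $\theta$ yields

$$\Psi(c)\ge\frac{G-1}{G+2}\Big(1-e^{-1/(6G^2c)}\Big)\Psi(0).\tag{2}$$

Taking $G=2$ and using $1-e^{-x}\ge x/(1+x)$ gives the stated bounds. Letting $c\to0$ and then $G\to\infty$ in (2) shows that $\Psi$ is continuous at $0$. With Proposition 5, it is continuous on $[0,\infty]$ and convex on $[0,\infty)$. The two parts of that proposition, together with the trivial bound $\rho(B)\ge\Psi(\infty)$, now give $\rho(B)=\Psi(c(B))$. ∎

Equally spaced times give a bound that also applies to polynomial budgets and to learners that know the horizon.

**Corollary 6 (Regret-Query Trade-off).** *If $Q_{\mathbb A}(T)\le b$ for an integer $1\le b\le T/24$, then*

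$$b\cdot g_{\mathbb A}(T)\ge\frac{\Psi(0)\,T}{192}.$$

*Proof.* Apply (1) with $G=2$ and $t_n=n\lfloor T/(24b)\rfloor$. Each difference is at least $T/(48b)$, and $g_{\mathbb A}$ is non-decreasing. ∎

For example, if a problem admits regret $O(\sqrt T)$ with $o(\sqrt T)$ queries, then it admits sublinear regret under every unbounded budget.

### 5.2. The Value of Knowing the Future Budget

Efroni et al. (2021) observed that their bounds for multi-armed and linear bandits leave little room for gains from knowing the future budget. They asked whether, and when, this knowledge helps. We show that it helps in every problem of type II, even if the horizon is known. Let $B_{b,\tau}(t)=b+(t-\tau)_+$, so that feedback is scarce through round $\tau$ and unrestricted afterwards.

**Corollary 7.** *For every problem of type II, there is a sequence $\varepsilon_b\to0$ such that the following hold for all integers $b\ge1$ and $T\ge2^{24b}$.*

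1. *A learner that knows $\tau\le T$ can guarantee $\mathbb E[\mathrm{Reg}(T)]\le\varepsilon_b\tau+o(T)$ under $B_{b,\tau}$, where the last term does not depend on $\tau$.*
2. *For any learner that knows $b$ and $T$ but sees only the current budget, there is $\tau\in[\lfloor2^{-24b}T\rfloor,T]$ for which its worst-case expected regret under $B_{b,\tau}$ is at least $\Psi(0)\tau/8$.*

*Hence the ratio of the two regrets is unbounded as $T\to\infty$ and then $b\to\infty$.*

*Proof.* By Proposition 2, some learner has worst-case regret $g(t)=o(t)$. Run its $(s,b)$-dilation, with $s=\lceil\tau/b\rceil$, through round $\tau$. Then restart the undilated learner. By Lemma 4, the regret is at most $s(g(b)+\sqrt b)+g(T)$. This proves the first claim with $\varepsilon_b=(g(b)+\sqrt b)/b$.

For the second claim, let $\mathbb A$ be the behavior of the learner under the constant budget $b$. It behaves identically under $B_{b,\tau}$ through round $\tau$. Apply (1) with $G=2$ and $t_n=2^{n-1}\lfloor2^{-24b}T\rfloor$ for $n\ge1$. Since $t_n-t_{n-1}\ge t_n/2$, some $\tau=t_n$ satisfies $g_{\mathbb A}(\tau)\ge\Psi(0)\tau/8$. ∎

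### 5.3. A Converse to Confidence-Budget Matching

CBM saves budget by declining to query when it can show that its action is nearly optimal. We now show that this ability is necessary for learning under slowly growing budgets.

The following definition adapts KWIK learning (Li et al., 2008) and policy certificates (Dann et al., 2019). On each context, an *$(\varepsilon,\delta,N)$-certifier* either outputs a distribution $p_t$ over policies or abstains. It may play a policy and query only when it abstains, and it abstains at most $N$ times in total. For every model and adversary, with probability at least $1-\delta$, all its outputs satisfy $\mathbb E_{\pi\sim p_t}\Delta_M(u_t,\pi)\le\varepsilon$.

**Theorem 3 (Few Queries Imply Certificates).** *Assume that there is no free feedback. Under the hypotheses of Theorem 2 with $G=2$, there is a $(4(\mu+\xi),\delta,12bk)$-certifier. Consequently, the following are equivalent:*

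1. *Some budget with $c(B)<\infty$ is sufficient.*
2. *Every unbounded budget is sufficient.*
3. *For all $\varepsilon,\delta>0$, an $(\varepsilon,\delta,N)$-certifier exists for some finite $N$.*

The proof is in Appendix D. Using these certifiers in the construction of Proposition 2 gives a learner that queries only when it cannot certify its action at an accuracy set by the current budget. This is the query rule of CBM, with a certificate in place of a confidence interval.

## 6. Related Work

**Sequential Budgeted Learning (Efroni et al., 2021).** The model is theirs, as are nearly matching bounds for multi-armed and linear bandits and upper bounds for tabular RL. Merlis et al. (2021) give problem-dependent query bounds for multi-armed bandits. Their logarithmic lower bounds come from requiring sub-polynomial regret. The threshold here concerns sublinear regret and is caused by adversarial contexts.

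**Label Efficient Prediction (Cesa-Bianchi et al., 2005).** This is the closest earlier work on slowly growing budgets. For finitely many experts and adversarial losses, it obtains Hannan consistency with a number of queries that grows slightly faster than $\log t$. It also proves lower bounds for a fixed horizon. Section 4 builds on its subsampling idea, and we regard the sufficiency of super-logarithmic budgets as an adaptation of that idea. To our knowledge, the collapse of all smaller budgets, the general lower bound (1) and the resulting classification are new.

**Selective Sampling (Sekhari et al., 2023).** For a known horizon and a margin condition, this work bounds the number of queries from above by the eluder dimension (Russo and Van Roy, 2013) and from below by the star number. For binary classes, the link between eluder dimension and disagreement-based querying is known (Li et al., 2022; Hanneke, 2024), and our classification example is an easy consequence of it. Theorem 2 uses no dimension or margin, and it allows infinite action sets and free feedback.

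**Reductions to KWIK Learning (Joseph et al., 2016).** These authors extract KWIK learners from fair bandit algorithms by probing the algorithm and rolling it back. We also use rollback. Their fairness assumption holds in all rounds with high probability, whereas we start from bounds on expected regret and on the number of queries.

**Irreversible Decisions against an Adversary.** The Big Match strategy (Blackwell and Ferguson, 1968) takes an irreversible action with a probability that follows a running count of the opponent's moves. Drucker (2013) uses related counters for prediction. Our irreversible action is the acceptance of a rehearsal. The product potential in Lemma 9 follows the usual analysis of parallel repetition for interactive proofs.

## 7. Summary and Discussion

We showed that the long-run value of an unbounded query budget is determined by $\liminf_t B(t)/\log t$, and that every problem has one of three types. The main step was a reduction to finitely many queries. Several questions remain.

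**What is the exact curve?** We have not optimized the constants in Theorem 1. Even for sparse rewards, we know $\Psi(c)$ only up to a constant factor when $0<c<\infty$.

**Oblivious adversaries.** Theorem 2 uses the guarantee of the base learner against adaptive adversaries. The lower bound in Proposition 3(b) is oblivious, but we do not know whether the trichotomy holds for oblivious adversaries in general.

**Efficiency.** With geometric stages, the additive term in Theorem 2 is exponential in $b$. The certifier also needs the query probabilities of the base learner. We make no claim of computational efficiency for either construction.

## Appendix A. Sufficient Budgets for General Problems

### A.1. Proof of Proposition 2

Let $\varphi(t)=1$ for type I and $\varphi(t)=\log(et)$ for type II. By Theorem 1, for each $\ell\ge1$ there are a learner $\mathbb A_\ell$ and constants $K_\ell,C_\ell\ge0$ with

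$$Q_{\mathbb A_\ell}(t)\le K_\ell\varphi(t),\qquad g_{\mathbb A_\ell}(t)\le2^{-\ell}t+C_\ell.$$

Give round $t$ to the learner with the largest index $\ell\le t$ such that $2^\ell K_\ell\varphi(t)\le B(t)$ and $2^\ell C_\ell\le t$. Each learner sees only its own rounds. If there is no such index, act arbitrarily without querying.

**Meeting the budget constraint.** Let $s\le t$ be the last round given to $\mathbb A_\ell$. By time $t$, this learner has made at most $K_\ell\varphi(s)\le2^{-\ell}B(s)\le2^{-\ell}B(t)$ queries. Summing over $\ell$ gives at most $B(t)$.

**Regret analysis.** The rounds given to $\mathbb A_\ell$ up to time $T$ form an interaction of length at most $T$, against an adversary that simulates everything else. Their expected regret is at most $g_{\mathbb A_\ell}(T)$. No such round exists unless $C_\ell\le2^{-\ell}T$, so their expected regret is at most $2^{1-\ell}T$ in all cases.

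Fix $\ell_0$. Since $B_0(t)/\varphi(t)\to\infty$, after some deterministic time $t^*$ every round goes to an index $\ell\ge\ell_0$. Hence $\mathbb E[\mathrm{Reg}(T)]\le t^*+2^{2-\ell_0}T$. As $\ell_0$ is arbitrary, the regret is $o(T)$. ∎

### A.2. Proof of Proposition 3

**(a)** Let $\mathcal V$ be a finite $\varepsilon$-cover of $\{r_M\}$ and let $n\ge1$. Maintain a set of survivors, initially $\mathcal V$. Suppose that two survivors $v,v'$ differ by more than $4\varepsilon$ at some $(u_t,\pi)$. Then play $\pi$, query, and record the following score for $v$ against $v'$:

$$\operatorname{sign}(v-v')\Big(f(R_t)-\frac{v+v'}2\Big),$$

with the functions evaluated at $(u_t,\pi)$. The score for $v'$ is its negative. When a pair has $n$ scores, eliminate one member whose total is non-positive. If no such pair and policy exist, play an $\varepsilon$-maximizer of any survivor without querying. This uses at most $n|\mathcal V|^2$ queries.

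Let $v^*\in\mathcal V$ be within $\varepsilon$ of $r_M$. Each score of $v^*$ has conditional mean at least $\varepsilon$ and lies in a predictable interval of length $1$. By the Azuma-Hoeffding inequality, $v^*$ is ever eliminated with probability at most $|\mathcal V|e^{-2n\varepsilon^2}$. While it survives, all survivors are within $5\varepsilon$ of $r_M$ at the context of any unqueried round, so that round has regret at most $11\varepsilon$. Thus $\Psi(0)\le11\varepsilon+|\mathcal V|e^{-2n\varepsilon^2}$. Let $n\to\infty$ and then $\varepsilon\to0$.

**(b)** Uniform play gives $\Psi(0)\le1/2$. Now let $\mathbb A$ make at most $N$ queries in total, and take $n\ge N+2$. Set $t_0=0$ and $t_i=n^{i-1}t_1$. Present $u_i$ throughout the block $(t_{i-1},t_i]$.

Under $M_0$, some block $i$ contains a query with probability at most $N/n$. Until a query in that block is answered, the interaction through round $t_i$ has the same law under $M_0$, $M_i^1$ and $M_i^2$. Each action in the block has gap $1$ under one of the last two models. Therefore

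$$2g_{\mathbb A}(t_i)\ge(1-N/n)(1-1/n)\,t_i.$$

Letting $t_1\to\infty$ and then $n\to\infty$ gives $\bar g_{\mathbb A}\ge1/2$. ∎

### A.3. Details for Example 1

**Finite-dimensional problems.** In each case, $r_M$ is uniformly Lipschitz in finitely many bounded parameters, so the class is totally bounded.

**Sparse rewards.** Apply Proposition 3(b), with $M_0$ paying nothing and $M_i^a$ paying at $(u_i,3-a)$.

For the upper bound, let $\beta=1-e^{-1/c}$. On a context that has not been queried, play uniformly, unless the context has appeared at least $\beta t$ times by the current round $t$. In that case, play arm 1 and query. On later appearances, play arm 1 if it paid and arm 2 otherwise, which is optimal. The expected regret at time $T$ is at most $\beta T/2+1$.

Let $\tau_1<\tau_2<\cdots$ be the query times and let $S_i=\tau_1+\dots+\tau_i$. Distinct contexts occupy distinct rounds, so $\beta S_i\le\tau_i$, that is, $S_{i-1}\le(1-\beta)S_i$. It follows that $\tau_i\ge\beta e^{(i-1)/c}$. Hence there are at most $c\log t+O(1)$ queries by time $t$.

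**Linear bandits in Hilbert space.** Let the arms be finitely supported rational vectors in the unit ball of $\ell_2$, with Bernoulli rewards of mean $(1+\langle x,\vartheta\rangle)/2$. Apply Proposition 3(b) with $u_i=(e_i,-e_i)$ and $\vartheta\in\{0,\pm e_i\}$. With two arms, bounded norms and no budget, SquareCB has regret $\tilde O(T^{3/4})$ against adaptive contexts, independently of the dimension (Foster and Rakhlin, 2020). Restarting it on doubling horizons gives $\Psi(\infty)=0$.

**Binary classification.** The eluder dimension is the supremum of the lengths of sequences $u_1,\dots,u_n$ that admit hypotheses $y_0,\dots,y_n$, where $y_i$ agrees with $y_0$ on $u_1,\dots,u_{i-1}$ and differs at $u_i$. If it is infinite, apply Proposition 3(b) with $\{M_i^1,M_i^2\}=\{y_0,y_i\}$. If it equals $d<\infty$, query only when the consistent hypotheses disagree. The queried contexts form such a sequence, so both queries and regret are at most $d$.

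A query reveals the label, so the unbudgeted problem is online classification. A finite Littlestone dimension bounds the number of mistakes (Littlestone, 1988). If it is infinite, a random path in a shattered tree forces $T/2$ expected mistakes.

## Appendix B. The Dilation Reduction

### B.1. Proof of Lemma 4

The coin is independent of the round in which it is tossed, so we may imagine that it is tossed secretly beforehand. An adversary that knows $M$, $\mathbb A$ and $h$ can simulate the original adversary and all tails rounds, and pass only the heads rounds to $\mathbb A$. The first $T$ heads rounds are therefore an interaction of $\mathbb A$ with an adversary. In particular, they contain at most $Q_{\mathbb A}(T)$ queries.

Let $K_t\sim\mathrm{Bin}(t,1/s)$ count the heads up to time $t$, and let $n=\lceil t/s\rceil\le T$. The expected regret of these heads rounds is at most

$$g_{\mathbb A}(n)+\mathbb E(K_t-n)_+\le g_{\mathbb A}(n)+\sqrt{t/s}.$$

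Each coin is independent of the gap in its round, so the total expected regret is $s$ times that of the heads rounds. ∎

### B.2. Tiling the Time Axis

**Lemma 8.** *For $j=1,2$, suppose that $Q_{\mathbb A_j}(T)\le b_j$ and $g_{\mathbb A_j}(t)\le\eta_jt+C$ for all $t\le T$, where $\eta_j,C\ge0$. Then for every integer $2\le\Lambda\le T$,*

$$\Psi\Big(\frac{b_1+b_2}{2\log\Lambda}\Big)\le\frac{\eta_1+\eta_2}2+2(C+1)\frac\Lambda T+4\sqrt{\frac\Lambda T}.$$

*Proof.* Divide time into epochs $i=0,1,\dots$ of lengths $\Lambda^iT$. In epoch $i$, run a fresh $(\Lambda^i,T)$-dilation of $\mathbb A_1$ or $\mathbb A_2$. Alternate between them, and let a fair coin choose which goes first.

Let $t$ lie in epoch $I\ge1$. Then $\Lambda^I\le t\Lambda/T\le t$. The number of queries by time $t$ is at most

$$\frac{(I+2)(b_1+b_2)}2\le\frac{b_1+b_2}{2\log\Lambda}\log t+b_1+b_2.$$

By Lemma 4 and $g_{\mathbb A}(n+1)\le g_{\mathbb A}(n)+1$, the first $x$ rounds of epoch $i$ cost at most $\eta_jx+\Lambda^i(C+1)+\sqrt{\Lambda^ix}$ when the epoch uses $\mathbb A_j$. Summing over epochs and averaging over the coin bounds the expected regret by

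$$\frac{\eta_1+\eta_2}2\,t+2(C+1)\Lambda^I+4\sqrt{\Lambda^It}.$$

Substituting $\Lambda^I\le t\Lambda/T$ concludes the proof. ∎

### B.3. Proof of Proposition 5

Monotonicity is immediate. If $\eta>\bar g_{\mathbb A}$, then $g_{\mathbb A}(t)\le\eta t+C$ for some $C$ and all $t$. We apply Lemma 8 with $\Lambda=\lfloor T/\log T\rfloor$ and $T\to\infty$. Its two error terms then vanish, and $\log\Lambda/\log T\to1$.

**Part 1.** Let $\mathbb A_1=\mathbb A_2$ be any learner that respects $B$. Let $T\to\infty$ along a subsequence on which $B(T)/\log T\to c(B)$. Eventually $B(T)/\log\Lambda<c$, so $\Psi(c)\le\bar g_{\mathbb A_1}$.

**Part 2.** In both cases, $B(t)-c\log t\to\infty$, where $c=0$ in the second case. A learner with at most $c\log t+O(1)$ queries therefore respects $B$ if its start is delayed by a fixed number of rounds. The delay does not increase its long-run regret.

**Continuity at infinity.** Every learner has $Q_{\mathbb A}(T)\le T$. Lemma 8 with $\mathbb A_1=\mathbb A_2=\mathbb A$ gives $\lim_{c\to\infty}\Psi(c)\le\bar g_{\mathbb A}$. Hence this limit equals $\Psi(\infty)$.

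**Continuity and convexity on $(0,\infty)$.** Applying Lemma 8 to learners with at most $c_j\log t+O(1)$ queries gives

$$\Psi(c)\le\frac{\Psi(c_1)+\Psi(c_2)}2\qquad\text{whenever }c>\frac{c_1+c_2}2.\tag{3}$$

For $x>0$, take $c_1=x-2\epsilon$, $c_2=x+\epsilon$ and $c=x-\epsilon/4$. Letting $\epsilon\to0$ shows that the one-sided limits satisfy $\Psi(x-)\le\Psi(x+)$. Since $\Psi$ is non-increasing, it is continuous at $x$. Then (3) also holds at the midpoint, and a continuous midpoint-convex function is convex. ∎

## Appendix C. The Rehearsal Reduction

Fix the model $M$ and write $\gamma=1/G$. For a history $h$, define

$$e_n(h)=\frac1{L_n}\sup_\sigma\ \mathbb E\big[\text{regret of a rehearsal from }h\text{ with limit }L_n\text{ against }\sigma\big]\in[0,1],$$

where $\sigma$ ranges over adversaries.

Algorithm 1 changes its histories only through *trials* of the following form. Given the past, an index $i\in J$, an adversary $\sigma$ and a probability $w$ are fixed. A rehearsal from $h_i$ against $\sigma$ is drawn, and an independent coin accepts it with probability $w$. In Algorithm 1, $\sigma$ is the strategy of the real adversary conditioned on the past. Lemmas 9 and 11 use only this form and the division into stages and cycles, so they also apply in Appendix D.

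### C.1. The Good Event

**Lemma 9.** *With probability at least $1-me^{-2k\xi^2}$, every stage $n$ that is reached begins with $\sum_{i\in[k]}e_n(h_i)\le k(\mu+\xi)$.*

*Proof.* Assume $\mu<1$, as otherwise the claim is trivial. Fix $n$. Set $W_n=e_n$, and for $j=n-1,\dots,1$ define

$$W_j(h)=\max\Big\{W_{j+1}(h),\ \sup_\sigma\mathbb E\,W_{j+1}(h')\Big\}.$$

Here $h'$ is $h$ extended by a rehearsal with limit $L_j$ against $\sigma$, with its request granted. All these functions take values in $[0,1]$.

We first show that $W_1(\emptyset)\le\mu$. Consider an adversary for $\mathbb A$ that, for $j=1,\dots,n-1$, either skips step $j$ or runs a nearly maximizing $\sigma$, according to which term attains $W_j$. It then runs a nearly maximizing adversary for $e_n$. This is an ordinary interaction of at most $L_1+\dots+L_n=t_n$ rounds. The expected regret of its last part is arbitrarily close to $L_nW_1(\emptyset)$. Since gaps are non-negative, $L_nW_1(\emptyset)\le g_{\mathbb A}(t_n)\le\mu L_n$.

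During stage $j<n$, let $v_i=W_j(h_i)$ for $i\in J$ and $v_i=W_{j+1}(h_i)$ for $i\notin J$. With $\lambda=4\xi$, define

$$\Phi=\prod_{i\in[k]}\big(1-v_i+v_ie^\lambda\big).$$

A trial affects only one $v_i$. Its coin is independent of its rehearsal, so the new value has conditional mean

$$(1-w)W_j(h_i)+w\,\mathbb E\,W_{j+1}(h_i')\le W_j(h_i).$$

When a stage ends, the indices still in $J$ pass from $W_j$ to $W_{j+1}\le W_j$, and the other values are unchanged. Since $\Phi$ is affine and increasing in each $v_i$, it is a non-negative supermartingale. We stop it when stage $n$ begins, at which point $v_i=e_n(h_i)$.

By Hoeffding's lemma, the initial value is at most $(1-\mu+\mu e^\lambda)^k\le e^{k(\lambda\mu+\lambda^2/8)}$. By convexity of the exponential, $\Phi\ge e^{\lambda\sum_iv_i}$ at all times. The maximal inequality for non-negative supermartingales now bounds the failure probability at stage $n$ by

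$$e^{k(\lambda^2/8-\lambda\xi)}=e^{-2k\xi^2}.$$

A union bound over $n$ concludes the proof. ∎

### C.2. Analysis of a Cycle

**Lemma 10.** *Each cycle of Algorithm 1 has the following properties.*

*(a) Conditioned on the past at its start, it ends by accepting a silent rehearsal with probability at most $1-\gamma/3$.*

*(b) If its $s$-th rehearsal has begun and $z$ of the preceding ones were silent, then $s\le(1+2\gamma)z+\log_2(8G)$.*

*Proof.* Let $w_s$ be the weight of the $s$-th rehearsal, and let $x_s$ indicate that it asks for a query. Let $S$ be the index of the accepted rehearsal, with $S=\infty$ if there is none. Define $w_{s+1}$ by the update rule also for $s=S$.

**(a)** The update gives $w_{s+1}-w_s\le w_sx_s-\gamma w_s(1-x_s)$. We have $w_1=\gamma/2$, and all weights are non-negative. Summing, for every finite $N$,

$$\gamma\sum_{s\le\min\{S,N\}}w_s(1-x_s)\le\frac\gamma2+\sum_{s\le\min\{S,N\}}w_sx_s.$$

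Let $P_x=\Pr(S<\infty,\ x_S=x)$. Given the $s$-th rehearsal and everything before it, the acceptance probability is $w_s$. Therefore $P_x=\mathbb E\sum_{s\le S}w_s\mathbf 1\{x_s=x\}$. Taking expectations and letting $N\to\infty$ gives

$$\gamma P_0\le\gamma/2+P_1\le\gamma/2+1-P_0.$$

Hence $P_0\le1-\gamma/(2+2\gamma)\le1-\gamma/3$, because $\gamma\le1/2$.

**(b)** The claim is trivial for $s\le2$. Otherwise, the first $s-1$ coins were tails. Thus $w_1,\dots,w_{s-1}<1$, and none of these weights was truncated. Suppose that $a$ of the first $s-2$ rehearsals asked and $z'\le z$ were silent. Since $1-\gamma\ge2^{-2\gamma}$ for $\gamma\in[0,1/2]$,

$$1>w_{s-1}=\frac\gamma2\,2^a(1-\gamma)^{z'}\ge\frac\gamma2\,2^{a-2\gamma z'}.$$

So $a\le2\gamma z'+\log_2(2G)$, and the claim follows from $s=a+z'+2$. ∎

### C.3. The Budget Is Finite and the Stages Do Not Run Out

**Lemma 11.** *At most $kb$ queries are made. If every cycle satisfies the conclusion of Lemma 10(a), then all $m$ stages are completed with probability at most $e^{-bk/4}$.*

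*Proof.* Each $h_i$ is extended at most once per stage, so its length is at most $t_m$. It is also a history that $\mathbb A$ generates with positive probability under $M$ when shown the same contexts. Hence it contains at most $b$ queries. Every real query is recorded in some $h_i$, which proves the first claim.

The stages consist of $mk/G=6Gbk$ cycles. Set $Y_j=0$ if cycle $j$ ends by accepting a silent rehearsal. Set $Y_j=1$ otherwise, including when the cycle never begins or never ends. Then $\Pr(Y_j=1\mid Y_1,\dots,Y_{j-1})\ge1/(3G)$. So $\sum_jY_j$ stochastically dominates a binomial variable with mean $2bk$.

If all cycles are completed, $\sum_jY_j$ equals the number of queries, which is at most $bk$. By the Chernoff bound, this has probability at most $e^{-bk/4}$. ∎

### C.4. Proof of Theorem 2

The query bound is Lemma 11. Say that the algorithm *fails* when a stage begins in violation of Lemma 9, or when the last stage is completed. By Lemmas 9–11, it ever fails with probability at most $\delta$. The rounds after a failure contribute at most $\delta t$ to the expected regret at time $t$.

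Consider a rehearsal of stage $n$ that begins before any failure. The histories indexed by $J$ have not changed since the stage began, and $|J|\ge(1-\gamma)k$. Given the past before $i$ is drawn, the expected regret of the rehearsal is at most

$$\frac{L_n}{|J|}\sum_{i\in J}e_n(h_i)\le L_n\min\Big\{1,\frac{\mu+\xi}{1-\gamma}\Big\}.\tag{4}$$

Next, apply Lemma 10(b) in each cycle to the last rehearsal begun by round $t$. The silent rehearsals counted there last exactly their limits, and they occupy disjoint rounds among the first $t$. There are at most $6Gbk$ cycles, and each limit is at most $t_m$. Thus, on every sample path, the limits of all rehearsals begun by round $t$ sum to at most

$$(1+2\gamma)t+6Gbk\,t_m\log_2(8G).\tag{5}$$

Whether a rehearsal begins by round $t$ and before a failure is determined by its past. We may therefore sum (4) over these rehearsals, take expectations, and use (5). Counting the last rehearsal in full can only increase the regret. Since $(1+2\gamma)/(1-\gamma)=(G+2)/(G-1)$, this gives the stated bound. ∎

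## Appendix D. Proof of Theorem 3

**The certifier.** Keep the histories and stages of Algorithm 1, with $G=2$. Suppose that context $u$ arrives in stage $n$. For each $i\in J$, consider a rehearsal from $h_i$ with limit $L_n$ in which every context is $u$. There is no free feedback, so its law up to the request does not depend on $M$. The certifier can therefore simulate it and compute the probability $\alpha_i$ that it asks.

- **Some $\alpha_i>1/2$.** Abstain, simulate this rehearsal and accept it. If it asks about a policy $\pi$, play $\pi$ in the real round, query, and record the answer in $h_i$. Remove $i$ from $J$. This trial has $w=1$ and counts as one cycle.
- **All $\alpha_i\le1/2$.** Let $p^i$ be the law of the policy in a uniformly chosen round of the rehearsal, conditioned on silence. Output the average of $p^i$ over $i\in J$, and change nothing.

If all stages are completed, output arbitrary distributions from then on.

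**Analysis.** There are at most $mk/2=12bk$ abstentions. Each cycle is silent with probability below $1/2\le1-\gamma/3$. By Lemmas 9 and 11, no failure occurs with probability at least $1-\delta$.

When the certifier outputs a distribution, each $i\in J$ satisfies

$$e_n(h_i)\ge(1-\alpha_i)\,\mathbb E_{\pi\sim p^i}\Delta_M(u,\pi)\ge\tfrac12\,\mathbb E_{\pi\sim p^i}\Delta_M(u,\pi).$$

Since $|J|\ge k/2$, the gap of the output is at most $(4/k)\sum_{i\in J}e_n(h_i)$. In the absence of failure, this is at most $4(\mu+\xi)$.

**The equivalences.** By Corollary 1, statements 1 and 2 are both equivalent to $\Psi(0)=0$.

Suppose that $\Psi(0)=0$, and fix $\varepsilon>0$. There are $b,t_1\ge1$ and a learner with at most $b$ queries in total such that $g_{\mathbb A}(t)\le\varepsilon t/16$ for all $t\ge t_1$. Taking $t_n=2^{n-1}t_1$ gives $\mu\le\varepsilon/8$. With $\xi=\varepsilon/8$ and $k$ large, the construction above proves statement 3.

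Conversely, a learner that follows an $(\varepsilon,\delta,N)$-certifier makes at most $N$ queries and has expected regret at most $N+(\varepsilon+\delta)t$. Hence statement 3 implies $\Psi(0)=0$. ∎
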